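# One Path or Several: Local Optima of Dynamic Programming Neighborhoods for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the worst-case quality of locally optimal tours for the asymmetric traveling salesman problem with the triangle inequality, for neighborhoods that do not depend on the distances. Every tour on $n$ cities is within a factor $n$ of optimal. We show that the two dynamic programming methodologies of Ergun and Orlin improve little on this. Any recursion whose partial solutions are single paths, and which uses $M$ sets of cities, can stop at a tour that costs $\Omega(n/\log M)$ times the optimum. This is tight for $4n^2\le M\le 2^n$. We then show that keeping a second path changes the exponent. A two-path version of the twisted sequences neighborhood is searchable in polynomial time, and its local optima are within a factor $O(n^{5/6})$ of optimal. With a sufficiently large constant number of paths, the factor is $O(n^{2/3+\varepsilon})$. Finally, recursions with a constant number of paths and polynomially many sets cannot guarantee a factor below $\Omega(\sqrt{n/\log n})$. For 0-1 distances the exponent $1/2$ is exact. For general distances we leave the exponent open between $1/2$ and $2/3$.

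**Subject classifications:**

Traveling Salesman: Local optima for asymmetric distances.

Heuristics: Worst-case analysis of very large scale neighborhood search.

Dynamic Programming: Recursions over one path and over several paths.

## Section 1. Introduction

A neighborhood search algorithm replaces its current solution with a cheaper neighbor until it reaches a local optimum. In very large scale neighborhood (*VLSN*) search there are exponentially many neighbors, and the best one is found without enumeration. The extra work in each iteration is justified by the expectation that the local optima will be better. Ahuja et al. (2002) and Deĭneko and Woeginger (2000) survey the subject.

Ergun and Orlin (2003) organized many dynamic programming neighborhoods for the traveling salesman problem (*TSP*) into two methodologies. The first defines a neighborhood by a recursion on sequences of cities, and it yields the pyramidal, dynasearch and twisted sequences neighborhoods. The second restricts the dynamic program of Held and Karp (1962) to a subset of its states. It yields the neighborhood of Balas and Simonetti (2001) and the *dynamic programming expansion* of any given neighborhood. Bompadre and Orlin (2005) developed the first methodology further by means of grammars. These frameworks explain which neighborhoods can be searched efficiently. They leave open how good the local optima can be.

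We take up this question for asymmetric distances that satisfy the triangle inequality. Our measure is the *locality gap*, the worst ratio of the cost of a local optimum to the optimal cost. It is never more than $n$.

The closest earlier work concerns small neighborhoods. For symmetric metrics, the locality gap of the $k$-exchange neighborhood was studied by Chandra, Karloff and Tovey (1999), Hougardy, Zaiser and Zhong (2020), and Zhong (2019). It is $O(n^{1/k})$ for fixed $k$. For asymmetric metrics, Frieze, Galbiati and Maffioli (1982) showed that a number of standard heuristics have ratio $\Omega(n)$. Without the triangle inequality, Papadimitriou and Steiglitz (1977) ruled out any guarantee for efficient local search unless P = NP. Dallant and Kozma (2026), Andoni et al. (2026), and Kluk and Nederlof (2025) study the size of dynamic programs that solve the TSP exactly.

Methods other than neighborhood search approximate the asymmetric problem within a constant factor (Svensson, Tarnawski and Végh 2020). Our subject is what local optimality itself guarantees. To our knowledge, no polynomially searchable neighborhood that is independent of the distances was known to have gap $O(n^{1-\varepsilon})$ for this problem.

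In both methodologies of Ergun and Orlin, a partial solution is one path. It turns out that the number of paths decides the answer. Our contributions are as follows.

1. We give a counting criterion for a large gap. If a neighborhood has at most $K^j$ tours with $j$ backward edges, for every $j$, then its gap is $\Omega(n/\log K)$ (Theorem 1).
2. Every one-path recursion on $M$ sets of cities meets the criterion, and so has gap $\Omega(n/\log M)$. For $4n^2\le M\le 2^n$, a simple block restriction attains this bound (Theorem 2). At polynomial size, the best gap available from either methodology is therefore $\Theta(n/\log n)$.
3. The twisted sequences recursion with two paths can be searched in $O(n^{11})$ time and has gap $O(n^{5/6})$. For every $\varepsilon>0$, some constant number of paths gives gap $O(n^{2/3+\varepsilon})$. At most $n$ best-neighbor iterations reach these ratios (Theorem 3).
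4. For fixed $k$, every $k$-path recursion on $M$ sets has gap $\Omega(\sqrt{n/\log M})$, even for 0-1 distances (Theorem 4). For 0-1 distances, a constant number of paths gives gap $O(n^{1/2+\varepsilon})$ (Theorem 5).

Dynamic programming over systems of paths is a standard technique; see Cook and Seymour (2003). Our upper bounds also borrow the averaging over monotone paths that is familiar from Graham and Kleitman (1973) and Bodwin (2023), and the first moment bound for monotone subsequences of a random permutation (Hammersley 1972).

Section 2 contains definitions. Section 3 treats recursions with one path, and Section 4 proves the guarantee for several paths. Section 5 gives the limit for any fixed number of paths. Section 6 concludes.

## Section 2. Definitions and Background for the TSP

### The Asymmetric Traveling Salesman Problem

There are $n\ge3$ cities $1,\dots,n$. The distances satisfy $c(u,u)=0$, $c(u,v)\ge0$, and $c(u,v)\le c(u,w)+c(w,v)$. They need not be symmetric. A *tour* is a sequence of all the cities, and tours that differ by a cyclic rotation are identified. The cost $c(A)$ of a tour $A$ includes the edge from its last city to its first. We write $OPT$ for the minimum cost, $A\star B$ for concatenation, and $[i,j]$ for the *interval* $\langle i,i+1,\dots,j\rangle$. Logarithms are to base 2.

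Fix an optimal tour and a starting city. The *rank* of a city is its position in this tour. The triangle inequality gives two facts that we use throughout. Every distance is at most $OPT$. Also, a path that visits cities in order of increasing rank has length at most $OPT$.

We use the theorem of Dilworth (1950): a finite partial order whose largest antichain has $w$ elements can be partitioned into $w$ chains.

### Neighborhoods and Their Locality Gaps

The current tour is always $T=\langle1,\dots,n\rangle$. A *neighborhood* is a set $N$ of tours that does not depend on $c$. The neighbors of any other tour are obtained by renumbering the cities. The tour $T$ is *locally optimal* if no tour of $N$ is cheaper. We let $\operatorname{gap}(N)$ be the supremum of $c(T)/OPT$ over all instances with $OPT>0$ in which $T$ is locally optimal. Enlarging a neighborhood cannot increase its gap.

A *descent* of a tour is an edge $(u,v)$ with $u>v$, possibly the closing edge. The tour $T$ has one descent, and every other tour has at least two.

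A *stretch* of a set $S$ in a tour is a maximal group of cyclically consecutive cities of $S$. If $S$ is a proper subset of the cities, the number of its stretches equals the number of edges entering $S$. It also equals the number of edges leaving $S$.

### Recursions with $k$ Paths

Let $F$ be a collection of $M$ sets of cities that includes the singletons, so that $M\ge n$. A *path system* on $S$ is a set of sequences that partition $S$.

**The $k$-Path Neighborhood $N_k[F]$.**

1. $\{\langle i\rangle\}\in N^*$ for each city $i$.
2. Suppose that $P,Q\in N^*$ are path systems on disjoint sets whose union is in $F$. Then $N^*$ contains every system of at most $k$ sequences that can be formed from the sequences of $P$ and $Q$ by zero or more concatenations.
3. $N_k[F]$ consists of the tours $A$ with $\{A\}\in N^*$.

Equivalently, $A\in N_k[F]$ if and only if $A$ has a *derivation tree*. This is a rooted binary tree whose leaves are the cities, such that the set below each node is in $F$ and has at most $k$ stretches in $A$. We identify each node with this set.

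Suppose that a recursion builds sequences from single cities by concatenation and reversal. Let $F$ consist of the city sets of the sequences that it builds. Then its neighborhood is contained in $N_1[F]$. In particular, a Held-Karp restriction to a set $V$ of states lies in some $N_1[F]$ with $M\le|V|+n$. The dynamic programming expansion of a neighborhood of $m$ tours lies in one with $M\le(m+1)n$.

When $F$ is the collection of all intervals, we write $N_k^{TS}$ for $N_k[F]$. We call it the *$k$-path twisted sequences neighborhood*. The case $k=1$ is the ordinary twisted sequences neighborhood.

**Proposition 1.** For fixed $k$, a best tour of $N_k^{TS}$ can be found in $O(n^{4k+3})$ time.

**Proof.** A state consists of an interval and at most $k$ pairs of cities, giving the first and last city of each path. We store the least total length of a system of $N^*$ in each state. There are $O(n^3)$ pairs of adjacent intervals, and each interval has $O(n^{2k})$ states. Two states can be combined in $O(1)$ ways, and the cost of the added edges depends only on the states. The closing edge is added at the end. ♦

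We will use the following decomposition in both lower bounds.

**Lemma 1.** Suppose that $q\ge1$ leaves of a derivation tree are marked. Then the unmarked cities can be partitioned into at most $2q-1$ *pieces* $S\setminus S'$, where $S'\subseteq S$ are nodes of the tree.

**Proof.** The nodes that contain a marked city form a subtree with $q$ leaves. Exactly $q-1$ of them have two children in this subtree. Deleting the edges from these nodes to their children leaves $2q-1$ vertical paths. For each path, let $S$ be its top node and $S'$ its bottom node. Then $S\setminus S'$ is the union of the unmarked subtrees that hang from the path. Every unmarked city lies in exactly one such subtree. ♦

## Section 3. Recursions with One Path

### A Counting Criterion

**Theorem 1.** Let $n\ge32$ and $K\ge2$. Suppose that for every $j\ge2$, the neighborhood $N$ has at most $K^j$ tours with exactly $j$ descents. Then $\operatorname{gap}(N)\ge n/(60\log K)$.

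**Proof.** Let $Z=2\log K+2$. For a coloring $\chi$ of the cities with two colors, define
$$c(u,v)=\mathbf 1[\chi(u)\ne\chi(v)]+Z\cdot\mathbf 1[u>v].$$
Each term satisfies the triangle inequality. Let $\phi(A)$ be the number of edges of a tour $A$ whose ends have different colors. A tour with $j$ descents then costs $\phi(A)+Zj$. Visiting the two color classes in turn, each in increasing order, shows that
$$0<OPT\le2Z+2\le10\log K.$$

Choose $\chi$ at random, with probability proportional to $2^{-\phi(T)}$. The sum of $2^{-\phi(A)}$ over all colorings is the same for every tour $A$, because any two tours differ by a renumbering of the cities. It follows that
$$E\big[2^{\phi(T)-\phi(A)}\big]=1\quad\text{for every tour }A.$$

A tour $A$ with $j\ge2$ descents is cheaper than $T$ only if $\phi(T)-\phi(A)>Z(j-1)$. By Markov's inequality, this has probability at most $(4K^2)^{-(j-1)}$. Hence $T$ fails to be locally optimal with probability at most
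$$\sum_{j\ge2}K^j(4K^2)^{-(j-1)}\le\sum_{j\ge2}4^{-(j-1)}=\tfrac13 .$$

Every even set of edges of $T$ is the set of color changes of exactly two colorings. So $\phi(T)$ is distributed as a binomial variable with parameters $n$ and $1/3$, conditioned on being even. The conditioning event has probability at least $1/2$. Chebyshev's inequality now gives $\Pr[\phi(T)<n/6]\le16/n\le1/2$.

Thus there is a coloring for which $T$ is locally optimal and $c(T)\ge n/6$. ♦

The criterion is not limited to dynamic programming. In the assignment neighborhood (see Deĭneko and Woeginger 2000), $n$ is even, the odd cities stay in place, and the even cities are permuted arbitrarily. Each displaced city accounts for a distinct descent, so we may take $K=n^2$. The gap is $\Omega(n/\log n)$, although the neighborhood has $(n/2)!$ tours. For a union of neighborhoods, we may add their values of $K$.

### Counting the Tours of a One-Path Recursion

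**Lemma 2.** The neighborhood $N_1[F]$ has at most $M^{44j}$ tours with $j$ descents.

**Proof.** Call a set *simple* if it is an initial or a final portion, in numerical order, of $U\setminus U'$ for some $U,U'\in F$. The empty set is simple, and so is every proper subset of the cities that belongs to $F$. There are at most $2nM^2\le M^4$ simple sets. It suffices to show that a tour $A\in N_1[F]$ with $j$ descents is a concatenation of at most $11j$ simple sets, each listed in increasing order.

Mark the head of each descent, and apply Lemma 1 to a derivation tree of $A$. Consider a piece $S\setminus S'$. Let $S'=S_0\subset S_1\subset\dots\subset S_l=S$ be the corresponding vertical path. Each $H_t=S_t\setminus S_{t-1}$ is a node of the tree, and every node is a single stretch. So $H_t$ immediately precedes or immediately follows $S_{t-1}$ in the tour. If it does both, regard it as following.

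Let $X_t$ be the union of those sets among $H_1,\dots,H_t$ that precede, and let $Y_t$ be the union of those that follow. Each of $X_t$ and $Y_t$ is consecutive in $A$ and has no marked city. So $A$ visits each of them in increasing order. As $t$ grows, $X_t$ gains only smaller cities and $Y_t$ gains only larger cities.

Let $t$ be the last index at which every city of $Y_t$ is smaller than every city of $X_t$. The index $0$ has this property. Then $Y_t$ and $X_t$ are an initial and a final portion of $S_t\setminus S_0$, and so both are simple.

If $t<l$, there are cities $x\in X_{t+1}$ and $y\in Y_{t+1}$ with $x<y$. The cities of $X_l\setminus X_{t+1}$ are below $x$, and those of $Y_l\setminus Y_{t+1}$ are above $y$. These two sets are therefore an initial and a final portion of $S_l\setminus S_{t+1}$, and are simple. The remaining set $H_{t+1}$ is in $F$.

So each piece splits into at most five simple sets, each consecutive in $A$ and visited in increasing order. With the marked singletons, there are at most $5(2j-1)+j\le11j$ sets. ♦

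**Theorem 2.** For $n\ge32$ and every collection $F$ of $M$ sets, $\operatorname{gap}(N_1[F])\ge n/(2640\log M)$. Conversely, for $4n^2\le M\le2^n$ there is a Held-Karp restriction that uses at most $M$ sets and has gap $O(n/\log M)$.

**Proof.** The lower bound follows from Lemma 2 and Theorem 1 with $K=M^{44}$.

For the converse, let $b=\lfloor\frac12\log M\rfloor$, and cut $T$ into $\lceil n/b\rceil$ intervals of at most $b$ cities. Consider the tours that start at city 1 and visit these intervals in turn, each in an arbitrary order. Their initial sets, together with the singletons, number at most $n2^b+n\le M$.

Take ranks starting from city 1, and visit each interval in order of rank. The resulting neighbor is a shortcut of $\lceil n/b\rceil$ laps of the optimal tour. A local optimum costs no more than this neighbor. ♦

The neighborhood in the converse reaches its guarantee in one iteration. Up to a constant factor, no one-path recursion of the same size guarantees more, however many iterations it is given.

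## Section 4. The $k$-Path Twisted Sequences Neighborhood

The instances of Theorem 1 are solved by dealing the cities into two increasing sequences. We call a tour that is a concatenation of two increasing sequences a *two-pile tour*. An interval has at most two stretches in such a tour, so every two-pile tour is in $N_2^{TS}$.

Our analysis has two cases. Either some two-pile tour improves on $T$, or there is a long sequence of cities that $T$ and the optimal tour visit in opposite orders. In the second case, this sequence cuts $T$ into segments that can be closed cheaply into cycles. We then open some of the cycles and link them together. The next lemma provides the order in which to link them.

### Twisted Orders

Let $k\ge2$. Define $\kappa=3/2$ if $k=2$, and $\kappa=21(1+\log k)^3$ otherwise. Let $\eta=\log_k\kappa$. Then $\eta<0.585$ for $k=2$, and $\eta\to0$ as $k\to\infty$.

Suppose that $\mu$ items with distinct ranks are distributed among groups $1,\dots,R$. Place the groups, in order, on the first $R$ leaves of a complete $k$-ary tree of height $h=\lceil\log_kR\rceil$. A *$k$-twisted order* $\prec$ of the groups is an order obtained by permuting the children of each node. For items $u$ and $v$, we write $u\prec v$ if the group of $u$ strictly precedes the group of $v$.

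Fix $J\ge1$. A set of items is *opposed* if it has at most $J$ items in each group, and if $u\prec v$ implies $\operatorname{rank}(u)>\operatorname{rank}(v)$ for any two of its items.

**Lemma 3.** There is a $k$-twisted order in which every opposed set has at most $\sqrt{\kappa R^{\eta}\mu J}$ items.

**Proof.** Since $\kappa^h\le\kappa R^\eta$, it suffices to prove the bound $\sqrt{\kappa^h\mu J}$.

Suppose first that $k=2$. Label the leaves by binary strings of length $h$. For $\sigma\in\{0,1\}^h$, order the labels $s$ by the lexicographic order of $s\oplus\sigma$. This is a 2-twisted order. Let $A_\sigma$ be a largest opposed set for it.

Any two groups that meet $A_\sigma\cap A_{\sigma'}$ are ordered alike by $\sigma$ and $\sigma'$. So their labels first differ at a position where $\sigma$ and $\sigma'$ agree. If there are $d$ such positions, then $|A_\sigma\cap A_{\sigma'}|\le J2^d$. Choose $\sigma$ and $\sigma'$ independently and uniformly. By the Cauchy-Schwarz inequality,
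$$\frac{(E|A_\sigma|)^2}{\mu}\le\sum_v\Pr[v\in A_\sigma]^2=E|A_\sigma\cap A_{\sigma'}|\le J(3/2)^h .$$
So some $\sigma$ has the required property.

Now suppose that $k\ge3$. Permute the children of every node independently and uniformly. The *span* of a nonempty set is the range from its least rank to its greatest rank. For a node $y$ and a real number $a>0$, consider the opposed sets below $y$ that have at least $a$ items. Let $G(y,a)$ be the largest number of them with pairwise disjoint spans. We claim that if $y$ has height $i$ and has $\mu_y$ items below it, then
$$E\,G(y,a)\le\kappa^i\mu_yJ/a^2. \tag{1}$$
At the root, the right side is less than 1 whenever $a>\sqrt{\kappa^h\mu J}$. So the claim implies the lemma.

At a leaf, $G(y,a)\le\mu_y/a$ for $a\le J$, and $G(y,a)=0$ for $a>J$. This proves (1) for $i=0$.

Let $i\ge1$ and $\Lambda=1+\log k$. An opposed set below $y$ splits into parts, one below each child. The spans of the nonempty parts are disjoint, and their order is opposite to the order of the children. Let the sizes of the parts be $a_1\ge\dots\ge a_k$. Their sum is at most $\sum xa_x$, where $x$ runs over the powers of two that do not exceed $k$. So if the set has at least $a$ items, then $a_x\ge a/(x\Lambda)$ for one of these at most $\Lambda$ values of $x$. We say that the set has *type* $x$.

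Fix $x$, let $a'=a/(x\Lambda)$, and condition on the permutations at all nodes strictly below $y$. For each child $y'$, mark $G(y',a')$ of its items so that every opposed set below $y'$ with at least $a'$ items has one of these marks in its span. The usual greedy method, which pierces intervals at their right ends, does this. Let $\nu$ be the total number of marks. The span of a set of type $x$ contains $x$ marks from distinct children whose order by rank is opposite to the order of those children. Call such a tuple of marks *reversed*.

Let $s=x^2/20$, and consider sets of type $x$ with disjoint spans. At most $\nu/s$ of the spans contain more than $s$ marks. For each of the other spans, the $\lfloor s\rfloor$ consecutive marks that begin with its first mark include a reversed tuple. For a given first mark, the probability of this event is at most
$$\binom{\lfloor s\rfloor}{x}\frac1{x!}\le\Big(\frac{e^2s}{x^2}\Big)^x=\Big(\frac{e^2}{20}\Big)^x\le\frac1{x^2}.$$
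So the largest number of sets of type $x$ with disjoint spans has conditional expectation at most $21\nu/x^2$. By induction, $E\nu\le\kappa^{i-1}\mu_yJx^2\Lambda^2/a^2$. Summing over the types gives (1), because $\kappa=21\Lambda^3$. ♦

### Extraction Tours

Write $T=P\star G_1\star\dots\star G_m\star P'$, where $P$ and $P'$ may be empty. We call the intervals $G_l$ *segments*. Designate $R\ge1$ of them as groups, numbered from left to right, and let $\prec$ be a $k$-twisted order of these groups. Choose some of the groups to be *extracted*. An *extraction tour* consists of the following, in order.

1. The sequence $P$.
2. The segments that are not extracted, each traversed forward. They are listed either all from left to right or all from right to left.
3. The extracted segments in the order $\prec$, each rotated cyclically in an arbitrary way.
4. The sequence $P'$.

**Lemma 4.** Every extraction tour is in $N_k^{TS}$.

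**Proof.** Attach the segments that are not groups to the groups, so that the $R$ enlarged groups are intervals. Start from the $k$-ary tree on the enlarged groups, with its empty subtrees removed. Make it binary by joining the children of each node from left to right. Refine each enlarged group into its segments, and each segment into cities, using intervals only. Finally, join a tree of intervals for $P$, and then one for $P'$.

An interval inside $P$, inside $P'$, or inside one segment has at most two stretches. The complement of $P'$ has one. Every other node below the root is a union of consecutive segments. Those of its segments that are not extracted are consecutive in the tour. Its extracted segments are the extracted groups of at most $k-1$ subtrees of the $k$-ary tree, and each subtree is consecutive in $\prec$. So the node has at most $k$ stretches. ♦

### The Guarantee

**Theorem 3.** Fix $k\ge2$ with $\eta<1$. If no tour of $N_k^{TS}$ costs less than $c(T)-OPT$, then
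$$c(T)=O\big((n^2\log n)^{1/(3-\eta)}\big)\cdot OPT .$$
In particular, $\operatorname{gap}(N_2^{TS})=O(n^{5/6})$, and for every $\varepsilon>0$ there is a $k$ with $\operatorname{gap}(N_k^{TS})=O(n^{2/3+\varepsilon})$. From any initial tour, at most $n$ best-neighbor iterations reach these ratios.

**Proof.** If $OPT=0$, all distances are zero. Otherwise scale so that $OPT=1$. Let $\rho=c(T)$ and $\lambda=\rho/(2n)$. We may assume that $\rho\ge20$.

*Step 1. Grouping the cities into blocks.* Consider a partition of $T$ into intervals $I_i=[a_i,b_i]$ for $i=1,\dots,m$, which we call *blocks*. Let $a_{m+1}=1$. The *weight* of block $i$ is
$$g_i=c(b_i,a_{i+1})-c(b_i,a_i)\le1 .$$
Choose the partition that maximizes $\sum_i(g_i-\lambda)$. The partition into single cities has value $\rho/2$, and so
$$\sum_i g_i\ge\rho/2. \tag{2}$$

Let $i<j$. Merging blocks $i,\dots,j$ gives a block of weight $c(b_j,a_{j+1})-c(b_j,a_i)\ge g_j-c(a_j,a_i)$, and it changes no other weight. The merge cannot increase the objective. Hence
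$$g_i+\dots+g_{j-1}+c(a_j,a_i)\ge\lambda(j-i). \tag{3}$$

The triangle inequality also gives, for every city $v$,
$$c(b_i,v)\le c(b_i,a_{i+1})-g_i+c(a_i,v). \tag{4}$$
We define the rank of block $i$ to be the rank of $a_i$.

*Step 2. Finding a long decreasing sequence.* Let $x$ be the largest number of blocks whose ranks decrease from left to right. We claim that $x\ge\rho/10$.

By Dilworth's theorem, the blocks can be partitioned into $x$ chains, each increasing in both index and rank. If block $i$ is not last in its chain, let $s(i)$ be its successor, and let $\gamma_i=g_i-c(a_i,a_{s(i)})$. The last blocks have total weight at most $x$. Along each chain, the distances $c(a_i,a_{s(i)})$ sum to at most 1. So (2) gives $\sum\gamma_i\ge\rho/2-2x$. If $s(i)=i+1$, then $\gamma_i\le0$ by (4).

Whenever $s(i)\ge i+2$, draw an arrow from $i$ to $s(i)-1$ and give it the value $\gamma_i$. The arrows have total value at least $\rho/2-2x$. They point to the right, and no two share a head or a tail. Thus they form disjoint paths. If $t$ is the head of an arrow, then $t+1$ is the successor of an earlier block, and so it is not the successor of $t$. It follows that every path ends at a block with no successor. So there are at most $x$ paths.

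Let $t_1<\dots<t_r$ be one of these paths. Cut $T$ after each of these blocks, obtaining intervals $D_0,\dots,D_r$. Consider the two-pile tour
$$D_0\star D_2\star D_4\star\cdots\star D_1\star D_3\star\cdots .$$
For each $i<r$, it replaces the edge $(b_{t_i},a_{t_i+1})$ of $T$ by the edge $(b_{t_i},a_{s(t_i)})$. By (4), this saves at least $\gamma_{t_i}$. It has at most two other new edges. Its cost is therefore at most $\rho+2$ minus the value of the path.

By hypothesis, its cost is at least $\rho-1$. So each path has value at most 3. Hence $\rho/2-2x\le3x$, which proves the claim.

*Step 3. Closing segments into cycles.* Let $z_1<\dots<z_x$ be blocks with decreasing ranks, and let $y_l=a_{z_l}$. For $l<x$, let the segment $G_l$ consist of blocks $z_l,\dots,z_{l+1}-1$. This writes $T$ as $P\star G_1\star\dots\star G_{x-1}\star P'$. Let $\delta_l=c(y_{l+1},y_l)$. Since the ranks decrease, $\sum\delta_l\le1$. Let $\Gamma_l$ be $\delta_l$ plus the length of $T$ from $y_l$ to $y_{l+1}$.

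For a block $i$ of $G_l$, let $i^+$ be the next block of $G_l$ in cyclic order. Let $g_i'=g_i+\delta_l$ if $i$ is the last block of $G_l$, and let $g'_i=g_i$ otherwise. These numbers have two properties.

(a) The sum of $g_i'$ over a segment is at least $\lambda$ times its number of blocks. This is (3).

(b) Rotate $G_l$ so that it begins with block $i^+$ and ends with block $i$. The length of this sequence, plus $c(b_i,a_i)$, is at most $\Gamma_l-g_i'$.

If $i$ is the last block, (b) holds with equality by the definition of $g_i$. Otherwise, it follows after bounding the edge from the last city of $G_l$ to $y_l$ by the detour through $y_{l+1}$.

*Step 4. Linking the cycles.* For some $J$, there are
$$R\ge\frac{x-1}{1+\log n}\ge\frac{\rho}{20(1+\log n)}$$
segments that each have between $J/2$ and $J$ blocks. Take these segments as groups, and take their $\mu\ge RJ/2$ blocks as items. Let $\prec$ be the order given by Lemma 3.

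Put item $i$ below item $j$ if $i\prec j$ and $\operatorname{rank}(i)<\operatorname{rank}(j)$. The antichains of this partial order are opposed sets. So the items can be partitioned into $w$ chains, where
$$w^2\le\kappa R^\eta\mu J. \tag{5}$$

Let $s(i)$ now denote the successor of $i$ in its chain. Draw an arrow from $i$ to the item $j$ with $j^+=s(i)$. The arrows increase strictly in $\prec$, and no two share a head or a tail. Exactly $w$ items have no outgoing arrow. So the items are partitioned into $w$ paths, some of which may be single items. Define the *value* of a path $i_1,\dots,i_r$ to be
$$\sum_{t=1}^{r}g'_{i_t}-\sum_{t=1}^{r-1}c(a_{i_t},a_{s(i_t)}).$$
The subtracted distances sum to at most 1 along each chain. By (a), the values of the $w$ paths sum to at least $\lambda\mu-w$.

Given one of these paths, form an extraction tour. Extract the segments that contain $i_1,\dots,i_r$, and rotate the segment of $i_t$ so that it ends with block $i_t$. List the other segments from right to left. We bound the cost of this tour in three parts.

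First, the edge that leaves the segment of $i_t$, for $t<r$, costs at most $c(b_{i_t},a_{i_t})+c(a_{i_t},a_{s(i_t)})$. By (b), the extracted part has length at most the sum of its numbers $\Gamma_l$, minus the value of the path.

Second, a segment $G_l$ that is not extracted can be traversed from $y_l$ back to $y_l$ at cost at most $\Gamma_l$. The cities $y_l$ of these segments are visited in order of increasing rank. So this part has length at most the sum of its numbers $\Gamma_l$, plus 1.

Third, $P$ and $P'$ are traversed as in $T$, and at most four edges join the parts.

The total is at most $\rho+\sum\delta_l+5\le\rho+6$, minus the value of the path. By Lemma 4 and the hypothesis, every path has value at most 7. Hence $\lambda\mu\le8w$. Combining this with (5) and $\mu\ge RJ/2$ gives
$$\lambda^2R^{1-\eta}\le128\,\kappa .$$
Substituting for $\lambda$ and $R$, we obtain $\rho^{3-\eta}=O(n^2\log n)$.

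For $k=2$ we have $3-\eta>12/5$, and $\eta\to0$ as $k$ grows. This gives the two bounds on the gap. Finally, an initial tour costs at most $n\cdot OPT$. Until the stated ratio is reached, each best-neighbor iteration saves more than $OPT$. ♦

## Section 5. A Limit for Any Fixed Number of Paths

In this section all distances are 0 or 1, and they still satisfy the triangle inequality. Such an instance describes jobs on a machine, where a setup is needed unless one job may directly follow another under a transitive relation.

### The Lower Bound

**Theorem 4.** For every $k\ge1$ and every collection $F$ of $M$ sets,
$$\operatorname{gap}(N_k[F])=\Omega\big(k^{-5/2}\sqrt{n/\log M}\big).$$
This holds even for 0-1 distances.

**Proof.** Let $p=\lfloor\sqrt{n/(22k\log M)}\rfloor$. We may assume that $p\ge2$. Let $L=\lfloor n/p\rfloor$, so that $L>21kp\log M$.

Cut the first $pL$ cities into $p$ intervals of length $L$, and put the $i$-th city of each interval in *layer* $i$. Put the remaining cities, in order, in layers $L+1,L+2,\dots$, one per layer. Give each city one of $6k^2$ colors, independently and uniformly.

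Set $c(u,v)=0$ if $u$ is in a lower layer than $v$, or if the two cities have the same layer and the same color. Set $c(u,v)=1$ otherwise. The zero distances form a transitive relation, so the triangle inequality holds. Moreover, $c(T)=p$. Visiting the color classes in turn, each by increasing layer, shows that $1\le OPT\le6k^2$. It remains to find a coloring for which $T$ is locally optimal.

A *description* consists of a set $D=S\setminus S'$ with $S,S'\in F$, together with $2k$ ranges of layers, which may be empty. There are at most $M^2n^{4k}\le M^{6k}$ descriptions. For a given description, let $m_i$ be the number of its ranges that contain layer $i$. Call layer $i$ *crowded* if $D$ has more than $m_i$ cities in it. This does not depend on the coloring. The description is *realized* if the cities of $D$ in each crowded layer $i$ have at most $m_i$ colors.

In a crowded layer, this requires a repeated color among $m_i+1\le2k+1$ specified cities. The probability of a repetition is at most $k(2k+1)/(6k^2)\le1/2$, and distinct layers are independent. So a description with more than $6k\log M$ crowded layers is realized with probability less than $M^{-6k}$. Fix a coloring for which no such description is realized.

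Suppose that some $A\in N_k[F]$ has cost $q<p$. Its edges of cost 1 cut it into $q$ *runs* of cost zero. Mark the first city of each run, and apply Lemma 1. An edge that enters a piece $S\setminus S'$ either enters $S$ or leaves $S'$. So each piece has at most $2k$ stretches.

A stretch of a piece has no marked city, and so it lies within one run. Along the stretch the layers never decrease, and its cities in any one layer have a single color. Therefore each piece, with the layer ranges of its stretches, is a realized description.

At most $q+4k(2q-1)\le9kp$ layers contain a marked city or an end of a stretch. Let $i\le L$ be any other layer. All of its $p$ cities lie in pieces. Each run has at most one stretch whose range contains $i$. So the numbers $m_i$ of the pieces sum to at most $q<p$, and layer $i$ is crowded for some piece.

There are fewer than $2p$ pieces. So one of them has at least $(L-9kp)/(2p)>6k\log M$ crowded layers, contrary to the choice of the coloring. Thus $T$ is locally optimal, and $c(T)/OPT\ge p/(6k^2)$. ♦

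### A Matching Exponent for 0-1 Distances

The next proof uses the correspondence between chain partitions and augmenting paths due to Fulkerson (1956).

**Theorem 5.** Let $k\ge2$. If the distances are 0 or 1 and $T$ is locally optimal for $N_k^{TS}$, then
$$c(T)\le\sqrt{\kappa\,n^{1+\eta}}\cdot OPT+2 .$$
Thus, for every $\varepsilon>0$, there is a $k$ for which the gap on 0-1 instances is $O(n^{1/2+\varepsilon})$.

**Proof.** Assume that $c(T)\ge3$, so that $OPT\ge1$. Cut the sequence $\langle1,\dots,n\rangle$ at its edges of cost 1, and write it as $P\star G_1\star\dots\star G_R\star P'$. Then $c(T)=R+1+c(n,1)$.

Take ranks starting just after an edge of cost 1 in the optimal tour. The ranks then split into $OPT$ consecutive runs of cost zero. Apply Lemma 3 with $J=1$, taking the segments $G_l$ as groups and their cities as items.

Put $u$ below $v$ if they are in the same group and $u<v$, or if $u\prec v$ and $c(u,v)=0$. This is a partial order, and $c(u,v)=0$ whenever $u$ is below $v$. The cities of an antichain that lie in one run of the optimal tour form an opposed set. So the items can be partitioned into $w\le\sqrt{\kappa n^{1+\eta}}\cdot OPT$ chains. It suffices to show that $R\le w$.

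Suppose that $R>w$, and let $s(u)$ be the successor of $u$ in its chain. Start a walk at the last city of each group. At a city $u$, the walk *fails* if $u$ has no successor. It *succeeds* if $s(u)$ is the first city of a group. Otherwise it moves to $s(u)-1$. This step is one-to-one, and it never leads to the last city of a group. So the $R$ walks are finite and disjoint. At most $w$ of them fail, and hence one succeeds.

Let $Q_0\prec Q_1\prec\dots\prec Q_{r-1}$ be the groups that this walk visits. Let $u_t$ be its last city in $Q_t$, and let $Q_r$ be the group that begins with $s(u_{r-1})$. Then $Q_{r-1}\prec Q_r$, and $u_0$ is the last city of $Q_0$.

Within a group, the walk never moves to the left. So for $0<t<r$, the city $u_t+1$ lies in $Q_t$ and $s(u_{t-1})\le u_t+1$. By transitivity, $c(u_{t-1},u_t+1)=0$.

Extract $Q_0,\dots,Q_r$, and for $0<t<r$ rotate $Q_t$ so that it ends at $u_t$. Consecutive extracted segments are joined at no cost, and each rotation costs at most 1. So the extracted part has length at most $r-1$. Besides $(n,1)$, there are $R-r+1$ edges that join $P$, the other segments, the extracted part, and $P'$. The tour costs at most $R+c(n,1)<c(T)$. By Lemma 4, this contradicts local optimality. ♦

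## Section 6. Conclusions

We have studied the local optima of recursively defined neighborhoods for the asymmetric TSP with the triangle inequality. For recursions on polynomially many sets, our findings are as follows.

1. With one path per partial solution, the best possible gap is $\Theta(n/\log n)$. The lower bound covers pyramidal tours with the rotations of Carlier and Villon (1990), dynasearch, twisted sequences, Held-Karp restrictions, and the expansion of any neighborhood of polynomial size.
2. With two paths, the gap can be reduced to $O(n^{5/6})$. With a larger constant number of paths, it can be reduced to $O(n^{2/3+\varepsilon})$.
3. No constant number of paths gives a gap below $\Omega(\sqrt{n/\log n})$. For 0-1 distances, the exponent $1/2$ is exact.

Several questions remain. We have not determined the best exponent for general distances, which lies between $1/2$ and $2/3$. Theorem 4 applies only to $k$-path recursions, and a neighborhood searched by network flows might do better. Our search times are also too large for direct use. However, the analysis needs only two-pile tours and extraction tours, and it would be worthwhile to search these two families faster and to test them on asymmetric instances.
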